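# FraPPE without Curvature: A Short Proof of the Sample Complexity Bound for Preference-based Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Preference-based Pure Exploration (PrePEx), a learner samples a vector-valued bandit until it can name the arms that are Pareto optimal for a given cone. The main result of Das, Shukla and Basu (2025) is that their algorithm FraPPE satisfies $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\ln(1/\delta)\le\mathcal T$, where $\mathcal T$ is their characteristic time. We give a short, self-contained proof for arbitrary cones and exponential families. Euler's identity shows that every nearly minimal piece of the objective grows at the optimal rate. An induction on the last time a piece was not nearly minimal then gives the bound, with no curvature estimate and no continuity of sub-differential sets. The bound also implies that the published stopping rule is not $(1-\delta)$-correct. We correct that rule, and the same proof shows that the corrected algorithm is asymptotically optimal.

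## 1 Introduction

Adaptive experiments save observations by letting earlier outcomes decide what is measured next. For bandits, the best achievable sample complexity at confidence $1-\delta$ is governed by a max-min problem over allocations and alternative instances (Garivier and Kaufmann, 2016). Solving this problem in every round is costly, so several algorithms take only one optimisation step per observation.

**PrePEx: Motivation.** When an outcome has several objectives, a cone of preferences orders the arms only partially, and the target is the Pareto set. FraPPE (Das, Shukla and Basu, 2025; henceforth DSB) takes one Frank-Wolfe step per round on the associated objective. The difficulty in analysing it is that the objective is non-smooth and moves with every new reward.

**PrePEx: Related Works.** Crépon et al. (2024) and Kone et al. (2024) give asymptotically optimal algorithms for Gaussian rewards and the positive orthant. DSB's objective comes from Shukla and Basu (2024). Their sampling rule is that of Wang et al. (2021), who adapt the approximate sub-differentials of Ravi et al. (2019). The only earlier argument for the theorem that we know is in DSB's Appendices C–F, which import the convergence lemma of Wang et al.

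Other analyses concern different rules. Chen et al. (2025) freeze the estimates between powers of two. Liu et al. (2025) study a self-play method through differential inclusions. Das, Azize and Basu (2026) allow infinitely many pieces in a constrained Gaussian problem, using curvature bounds and the much wider tolerance $r_t=t^{-1/16}$.

| Task | DSB, with Wang et al. | This paper |
|---|---|---|
| Progress in one round | Curvature on a shrinking simplex | Euler's identity, continuity of gradients |
| Estimated means | Continuity of set-valued maps | One Chernoff bound on increments |
| Convergence | Gap recursion over nested time windows | One induction |
| Stopping time | Separate almost sure and expected bounds | One pathwise inequality |

*Table 1: Ingredients of the two arguments.*

**Contributions.** We ask: *can the bound be proved by following a single piece of the objective at a time?*

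(1) **A short proof.** Theorem 2 is DSB's sample complexity bound (their Lemma 2), together with its almost sure version. We keep their tolerance $r_t=t^{-0.9}/K$ and their threshold, and we cover both tracking rules that they state. The proof occupies Appendices A–C.

(2) **Limits of the original statement.** DSB's companion claim of $(1-\delta)$-correctness is false (Proposition 1). The true means must also lie in the interior of the parameter box, since the bound can fail on its boundary (Appendix D.3).

(3) **A correct algorithm.** With the full set of alternatives, the algorithm is both correct and asymptotically optimal (Theorem 3).

We make no claim about running time.

## 2 Problem Formulation: PrePEx

**Notations.** We write $\Delta_K$ for the simplex and $\|\cdot\|$ for the largest absolute entry. A random variable is *light* if all its moments are finite.

**Problem Formulation.** There are $K\ge2$ arms. Their means $M=(\mu_1,\dots,\mu_K)$ lie in $\mathcal M=B^K$, where $B\subset\mathbb R^L$ is a compact box. The cone $\mathcal C$ is closed, convex and solid, with $\mathcal C\cap-\mathcal C=\{0\}$. Let $Z$ be the set of Euclidean unit vectors in its dual cone. Arm $i$ dominates arm $j$ if $\mu_i-\mu_j\in\mathcal C\setminus\{0\}$, and $\mathcal P(M)$ is the set of undominated arms.

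**Assumption 1 (Exponential Family).** An arm with mean $\mu\in B$ yields independent rewards with law
$$P_\mu(dx)=\exp\{\langle\theta(\mu),\varphi(x)\rangle-\psi(\theta(\mu))\}\,\nu(x)\,dx .$$
The map $\theta$ is Lipschitz with values in the interior of the natural parameter space, and $\varphi(x)$ contains the coordinates of $x$.

This is DSB's model. We have made explicit the regularity they use when they differentiate $\psi$ and apply Chernoff's bound to sample means. In particular, rewards have a finite moment generating function near zero.

**The Divergence.** Let $D_z(\mu,\lambda)$ stand for DSB's $D_{\rm KL}(z^\top\mu\,\|\,z^\top\lambda)$. Beyond Gaussians this notation has more than one reading, so we use only the following property.

> **(D)** $D$ is non-negative and continuous on $Z\times B\times B$, and uniformly Lipschitz in $\mu$. Also $D_z(\mu,\mu)=0$, and $D_z(\mu,\lambda)=0$ implies $z^\top\mu=z^\top\lambda$.

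Appendix E verifies (D) for the divergence between the projected laws, for a scalar exponential-family divergence between the projected means, and for the unprojected divergence.

**Characteristic Time.** For $w\in[0,\infty)^K$ and $\mathcal A_{ij}=\{(z,\lambda)\in Z\times\mathcal M: z^\top\lambda_i=z^\top\lambda_j\}$, let
$$f_{ij}(w|M)=\min_{(z,\lambda)\in\mathcal A_{ij}}\sum_k w_kD_z(\mu_k,\lambda_k),\qquad F(w|M)=\min_{i\in\mathcal P(M),\ j\notin\mathcal P(M)}f_{ij}(w|M).\tag{1}$$
An empty minimum is $+\infty$. Put $F^\star=\max_{\omega\in\Delta_K}F(\omega|M)$ and $\mathcal T=1/F^\star$. If two Pareto optimal arms have the same mean, put $\mathcal T=\infty$. For Gaussians with covariance $\Sigma$, (1) gives DSB's formula
$$f_{ij}(w|M)=\frac{w_iw_j}{w_i+w_j}\,\min_{z\in Z}\frac{(z^\top(\mu_i-\mu_j))^2}{2z^\top\Sigma z}.\tag{2}$$

**Remark 1 (Connection to DSB's Definitions).** The pairs in (1) are those of DSB's Algorithm 1, line 9. Their Definition 6 instead pairs Pareto optimal arms with each other. For such a pair some $z\in Z$ is orthogonal to $\mu_i-\mu_j$, so $f_{ij}\equiv0$ and the bound is void. It is also void if $z=0$ is allowed. As in their Gaussian calculation, we use the same nonzero $z$ in the constraint and the cost.

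The unreduced time in their Equation (2) is at least $\mathcal T$, so our bound holds for it too. With one Pareto optimal arm, that formula minimises over more alternatives. With two or more, tied or not, $M$ is a limit of its alternatives and the time is infinite.

## 3 Structure of the Objective

FraPPE uses the gradients of the $f_{ij}$. They exist in (2), and DSB assert that they exist in general. The following definition lets us avoid relying on that assertion.

**Definition 1 (Pieces).** Consider a pair $(i,j)$ in (1). If $f_{ij}(\cdot|M')$ is differentiable on $(0,\infty)^K$ for every $M'$ at which the pair occurs, the pair contributes the single *piece* $f_{ij}$. Otherwise it contributes all the linear functions $\sum_kw_kD_z(\mu'_k,\lambda_k)$ with $(z,\lambda)\in\mathcal A_{ij}$.

In both cases $F$ is the minimum of the pieces, and the minimum is attained. If all the gradients exist, the algorithm below is exactly FraPPE. Otherwise Definition 1 completes a step that DSB leave undefined.

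From now on, $M\in\operatorname{int}\mathcal M$ and $\mathcal T<\infty$.

**Lemma 1 (Structure of the Pieces).** The Pareto set is constant on a closed ball $U\subset\operatorname{int}\mathcal M$ around $M$. There is $G\ge1$ such that the following hold for every piece $f$, all $M',M''\in U$, $w\in(0,\infty)^K$ and $y\in[0,\infty)^K$.

(a) **Euler's identity:** $h=\nabla f(w|M')$ lies in $[0,G]^K$, with $\langle w,h\rangle=f(w|M')$ and $\langle y,h\rangle\ge f(y|M')$.

(b) **Dependence on the means:** $|f(y|M')-f(y|M'')|\le G\sum_ky_k\|\mu'_k-\mu''_k\|$. Hence the same holds for $F$.

(c) **Stable gradients:** for each $\epsilon>0$ there is $\eta>0$, the same for all pieces, such that $\|\nabla f(w+x|M'')-\nabla f(w|M')\|\le\epsilon$ whenever $x\in\Delta_K$, $\min_kw_k\ge1/\eta$, and $M',M''$ are within $\eta$ of $M$.

The proof is in Appendix A. Part (a) is standard; see Wang et al. (2021) and Liu et al. (2025).

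## 4 Algorithm Analysis: Frank-Wolfe without Curvature

Let $N_t$ be the vector of pull counts and $\hat M_t$ the sample means. The algorithm chooses directions $x_t\in\Delta_K$. Write
$$W_t=\sum_{u\le t}x_u,\qquad \omega_t=W_t/t,\qquad r_t=t^{-0.9}/K .$$
A piece $f$ is *active at time $t$* if $f(\omega_t|\hat M_t)<F(\omega_t|\hat M_t)+r_t$.

> **Algorithm 1 (FraPPE).** Pull each arm once, with $x_1,\dots,x_K$ uniform. For $t\ge K$:
>
> 1. **Stopping.** If $\hat M_t\in\mathcal M$ and $F(N_t|\hat M_t)\ge c(t,\delta)$, set $\tau_\delta=t$ and return $\mathcal P(\hat M_t)$.
> 2. **Forced exploration.** If $\sqrt{t/K}\in\mathbb N$, or $\hat M_t\notin\mathcal M$, or there is no piece, let $x_{t+1}$ be uniform.
> 3. **Frank-Wolfe step.** Otherwise let $x_{t+1}$ maximise $\inf_{f\text{ active}}\langle x-\omega_t,\nabla f(\omega_t|\hat M_t)\rangle$ over $x\in\Delta_K$.
> 4. **Tracking.** Pull an arm $k$ with $N_{k,t}<V_{k,t+1}$.

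Steps 2 and 3 follow DSB's Appendix H and Equation (7). Taking the convex hull of the active gradients, as they do, does not change the infimum. Their Appendix H tracks $V_t=W_t$, whereas their pseudocode tracks $V_t=\sum_{u\le t}\omega_u$. We allow either. Both of their rules satisfy step 4, because $V_{t+1}$ sums to $t+1$ and $N_t$ sums to $t$.

Testing the stopping rule outside $\mathcal M$ as well could only decrease $\tau_\delta$. Sampling does not depend on $\delta$, so we let it run forever and read every $\tau_\delta$ from one trajectory.

### 4.1 Convergence of the Allocations

**Lemma 2 (Tracking).** For $t\ge K$ and all $k$,
$$V_{k,t}-(K-1)\le N_{k,t}\le V_{k,t}+1,\qquad K^{-3/2}\sqrt t\le V_{k,t}\le KN_{k,t}.$$

**Lemma 3 (Concentration of Increments).** For each $\eta>0$ there are a light time $t_0$ and a non-decreasing sequence $0\le E_t\le\eta t$ such that, for $t_0\le s\le t$,
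$$\|\hat M_t-M\|\le\eta,\qquad \sum_kW_{k,s}\|\hat\mu_{k,t}-\hat\mu_{k,s}\|\le E_t-E_s+\eta\,sr_s .$$

**Theorem 1 (Convergence).** Suppose $F^\star<\infty$. For each $\epsilon>0$ there is a light time after which $F(\omega_t|M)\ge F^\star-\epsilon$ always holds.

The idea is to work with $W_t$ rather than $\omega_t$. An active piece gains almost $F^\star$ per round. A piece that is inactive at time $s$ leads the minimum by at least $sr_s=s^{0.1}/K$. This lead pays for the fixed losses that the piece incurs once it becomes active again. The proofs are in Appendices B and C.

**Remark 2 (Connection to DSB's Argument).** DSB's Theorem 3 says that the optimal value in step 3 is continuous in the means, uniformly in $r$. This fails for unit Gaussians with $L=1$, $M=(1,0,0)$ and optimal $\omega$. There both pieces are active and the value is zero. At means $(1,\eta,0)$ with $r$ small, only $f_{12}$ is active, and the value is at least $\omega_3\|\nabla f_{12}\|$. Our proof never compares two active sets.

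### 4.2 Sample Complexity

We need only that
$$c(t,\delta)\le b(\delta)+g(t),\qquad 0\le b(\delta)\sim\ln(1/\delta),\qquad g(t)=o(t),\tag{3}$$
with $b$ and $g$ deterministic. DSB's threshold satisfies this with $g(t)=3K\ln(1+\ln t)$ and $b(\delta)=K\mathcal G(\ln(1/\delta)/K)$. Here $\mathcal G$ is the explicit function of Kaufmann and Koolen (2021), for which $\mathcal G(x)\sim x$ as $x\to\infty$.

**Theorem 2 (Sample Complexity Upper Bound).** Let Assumption 1, (D) and (3) hold, with $M\in\operatorname{int}\mathcal M$ and $\mathcal T<\infty$. For each $\epsilon>0$ there is a light variable $Y_\epsilon$ such that
$$\tau_\delta\le(\mathcal T+\epsilon)\,b(\delta)+Y_\epsilon\qquad\text{for all }\delta\in(0,1).$$
Consequently,
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ln(1/\delta)}\le\mathcal T,\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{\tau_\delta}{\ln(1/\delta)}\le\mathcal T\ \text{ almost surely.}$$

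The last two inequalities are trivial when $\mathcal T=\infty$.

## 5 Correctness Analysis

An algorithm is $(1-\delta)$-correct if, on every instance, it returns a wrong set with probability at most $\delta$. The statistic (1) never tests whether two recommended arms are incomparable. As a result, DSB's correctness theorem (their Theorem 6) does not hold for their Algorithm 1.

**Proposition 1 (Failure of Correctness).** For three Gaussian arms with $\Sigma=I_2$, $\mathcal C=\mathbb R_+^2$ and $B=[-2,2]^2$, FraPPE is not $(1-\delta)$-correct for any sufficiently small $\delta$.

To repair the algorithm, take as pieces at $M'$ all the linear functions
$$w\mapsto\sum_kw_kD_{\rm KL}(P_{\mu'_k}\|P_{\lambda_k}),\qquad\lambda\in\operatorname{cl}\{\lambda\in\mathcal M:\mathcal P(\lambda)\ne\mathcal P(M')\}.$$
Let $F$ be their minimum, and let $\mathcal T^{\rm full}=1/\max_{\omega\in\Delta_K} F(\omega|M)$.

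**Theorem 3 (Correct and Optimal PrePEx).** Suppose $\varphi(x)=x$. There is a constant $c_0$, depending only on the family and $\mathcal M$, such that Algorithm 1 with these pieces and $c(t,\delta)=\ln(1/\delta)+LK\ln t+c_0$ is $(1-\delta)$-correct. For $M\in\operatorname{int}\mathcal M$ it satisfies $\mathbb E[\tau_\delta]/\ln(1/\delta)\to\mathcal T^{\rm full}$. No correct algorithm has a smaller limit inferior.

Both proofs are in Appendix D.

## 6 Discussions and Future Works

The proof uses the geometry of PrePEx only through Lemma 1. It therefore applies to any pure exploration objective with those properties, whatever the number of pieces. We have not made the constants in $\mathbb E[Y_\epsilon]$ explicit. We also leave open whether the corrected algorithm can be implemented in time polynomial in $K$ and $L$.

# Appendix

## A Structure of the Pieces: Proof of Lemma 1

**The Pareto set.** If $i\in\mathcal P(M)$ and $j\ne i$, then $\mu_j-\mu_i\notin\mathcal C$, because $\mathcal T<\infty$ excludes ties. This condition is open.

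If $j\notin\mathcal P(M)$, some $i\in\mathcal P(M)$ dominates it, so $z^\top(\mu_i-\mu_j)\ge0$ on $Z$. Equality at some $z$ would put $(z,M)$ in $\mathcal A_{ij}$ and give $F^\star=0$. The inequality is therefore strict on the compact set $Z$, and the domination persists near $M$.

**Parts (a) and (b).** Let $G\ge1$ bound $D$ and its Lipschitz constant. Every piece is a minimum of linear forms with coefficients $D_z(\mu_k',\lambda_k)$, which gives (b). A form that is minimal at $w$ lies above $f$ and touches it at $w$. Its coefficient vector is thus $\nabla f(w|M')$, which gives (a).

**Part (c).** For linear pieces this follows from (D). Now let $f=f_{ij}$. At a minimiser, all arms other than $i,j$ have zero cost. So the gradient depends only on $M'$ and $\alpha=w_i/(w_i+w_j)$. Adding $x$ to $w$ moves $\alpha$ by at most $1/(w_i+w_j)$. It therefore suffices to extend the gradient continuously to the compact set $[0,1]\times U$. For Gaussians, (2) does this at once.

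In general, let $(\alpha_n,M^n)\to(\alpha,M')$ with $0<\alpha_n<1$. Along a subsequence, minimisers $(z^n,\lambda^n)$ converge to a minimiser $(z,\lambda)$ for $(\alpha,M')$. We must show that the limiting costs $h_i=D_z(\mu_i',\lambda_i)$ and $h_j=D_z(\mu'_j,\lambda_j)$ are determined by $(\alpha,M')$. For $0<\alpha<1$ they form the gradient. By symmetry, only $\alpha=0$ remains.

In that case the minimum is zero, so $h_j=0$ and $z^\top\lambda_i=z^\top\lambda_j=z^\top\mu'_j$. We claim that
$$h_i=\min\{D_{z'}(\mu'_i,y):z'\in Z,\ y\in B,\ z'^\top y=z'^\top\mu'_j\}.$$
The pair $(z,\lambda_i)$ is feasible here. Take any feasible $(z',y)$ with $y\in\operatorname{int}B$. Such pairs are dense, because $\mu_j'\in\operatorname{int}B$. For large $n$, compare $(z^n,\lambda^n)$ with the alternative that uses $z'$ and moves only arm $i$, to $y^n=y+\mu^n_j-\mu'_j$. Dividing by $\alpha_n$ gives $D_{z^n}(\mu^n_i,\lambda^n_i)\le D_{z'}(\mu_i^n,y^n)$. Letting $n\to\infty$ proves the claim. ∎

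## B Tracking and Concentration Results

### B.1 Proof of Lemma 2

We use the tracking argument of Garivier and Kaufmann (2016). Initially $N_K=V_K$. The targets are non-decreasing and an arm is pulled only when it is below its target, so $N_{k,t}\le V_{k,t}+1$. Both vectors sum to $t$, so $V_{k,t}\le N_{k,t}+K-1\le KN_{k,t}$.

At least $\sqrt{t/K}-1$ forced rounds precede time $t$. With the initialisation, they give $W_{k,t}\ge K^{-3/2}\sqrt t$ for every $t\ge1$. Hence also $\sum_{u\le t}\omega_{k,u}\ge K^{-3/2}\sum_{u\le t}u^{-1/2}\ge K^{-3/2}\sqrt t$. ∎

### B.2 Proof of Lemma 3

We express concentration through a random time, as Qin et al. (2017) do. Let $S_k(n)$ be the sum of the first $n$ centred rewards of arm $k$, and fix $\kappa>0$. Each centred coordinate $\xi$ has $\ln\mathbb Ee^{\pm a\xi}=o(a)$, so this is at most $a\kappa$ for some common $a>0$. By Markov's inequality,
$$\|S_k(n)-S_k(m)\|\le\kappa(n-m+n^{0.05})\tag{4}$$
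fails with probability at most $2L\exp(-a\kappa n^{0.05})$.

Let $n_0$ be the last $n$ at which (4) fails for some $k$ and some $0\le m<n$, or $0$ if it never fails. A union bound shows that $n_0$ is light. By Lemma 2, all counts exceed $n_0$ from the light time $t_0=K^5(n_0+1)^2$ onwards. Taking $m=0$ gives $\|\hat M_t-M\|\le2\kappa$ for $t\ge t_0$.

Now let $t_0\le s\le t$, $m=N_{k,s}$ and $n=N_{k,t}$. Arms with $m=n$ contribute nothing, so assume $m<n$. Since
$$n(\hat\mu_{k,t}-\hat\mu_{k,s})=S_k(n)-S_k(m)-(n-m)(\hat\mu_{k,s}-\mu_k),$$
we obtain
$$W_{k,s}\|\hat\mu_{k,t}-\hat\mu_{k,s}\|\le3\kappa\,\frac{W_{k,s}}n\,(n-m+n^{0.05}).\tag{5}$$
We will also use $t^{0.1}\le t-s+s^{0.1}=t-s+Ksr_s$.

**Tracking $V_t=W_t$.** Here $W_{k,s}\le Kn$, so (5) is at most $3\kappa K\,(2(t-s)+Ksr_s)$. Sum over $k$, and take $E_t=\eta t$ and $\kappa$ small.

**Tracking $V_t=\sum_{u\le t}\omega_u$.** Telescoping gives, for $u\le t$,
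$$W_{k,u}^2\le2\sum_{v\le u}W_{k,v}\le2uV_{k,u}\le2Kun .$$
So $W_{k,s}\,\omega_{k,u}\le2Kn$ for $s\le u\le t$. Lemma 2 gives $n-m\le K+\sum_{s<u\le t}\omega_{k,u}$. Therefore (5) is at most
$$3\kappa\big[2K(t-s)+(K+1)W_{k,s}n^{-0.95}\big].$$
If $W_{k,s}\le ns^{0.05}$, then $W_{k,s}n^{-0.95}\le t^{0.1}$. Otherwise $W_{k,s}^2\le2Ksn$ gives $W_{k,s}\le2Ks^{0.95}$. Concavity gives $n^{-0.95}\le20(n^{0.05}-m^{0.05})$, so in this case
$$W_{k,s}n^{-0.95}\le40K\,(t^{0.95}n^{0.05}-s^{0.95}m^{0.05}).$$
Sum over $k$, and take $E_t=\frac\eta{K+1}\big(t+t^{0.95}\sum_kN_{k,t}^{0.05}\big)$ and $\kappa$ small. ∎

## C Convergence and Sample Complexity

### C.1 Proof of Theorem 1

Let $\omega^\star$ maximise $F(\cdot|M)$, and fix $0<\epsilon<F^\star/7$. Choose $\eta$ as in Lemma 1(c), so small that $G\eta\le\min\{\epsilon,1/2\}$ and $U$ contains the $\eta$-ball around $M$. Take $t_0$ and $E_t$ from Lemma 3. After increasing $t_0$ by a constant, every $u\ge t_0$ satisfies
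$$\min_kW_{k,u}\ge1/\eta,\qquad r_u\le\epsilon,\qquad F^\star\le\epsilon\sqrt u,\qquad ur_u\ge4F^\star .$$
From $t_0$ on, the set of pieces is fixed, and round $u$ is forced only if $\sqrt{u/K}\in\mathbb N$.

**Step 1: Every active piece grows.** Let round $u\ge t_0$ be unforced. For the moment, evaluate all functions at $\hat M_u$. By Lemma 1(a), every active piece $f$ satisfies
$$\langle\omega^\star-\omega_u,\nabla f(\omega_u)\rangle\ge f(\omega^\star)-f(\omega_u)\ge F(\omega^\star)-F(\omega_u)-r_u .$$
By the choice of $x_{u+1}$, the last expression is also a lower bound for $\langle x_{u+1}-\omega_u,\nabla f(\omega_u)\rangle$. Add $\langle\omega_u,\nabla f(\omega_u)\rangle=f(\omega_u)\ge F(\omega_u)$ to get
$$\langle x_{u+1},\nabla f(\omega_u)\rangle\ge F(\omega^\star)-r_u\ge F^\star-2\epsilon .$$
By homogeneity, $\nabla f(\omega_u)=\nabla f(W_u)$. Lemma 1(a) and (c) now give, for every $M'$ within $\eta$ of $M$,
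$$f(W_{u+1}|M')-f(W_u|M')\ge\langle x_{u+1},\nabla f(W_{u+1}|M')\rangle\ge F^\star-3\epsilon .\tag{6}$$
If the round is forced or $f$ is inactive, the left side is still non-negative.

**Step 2: Go back to the last inactive time.** This is the familiar device of going back to the last time a queue was empty. Put $\Phi_t=F(W_t|\hat M_t)$. We show by strong induction that
$$\Phi_t\ge(F^\star-4\epsilon)(t-t_0)-GE_t-t_0\qquad(t\ge t_0).\tag{7}$$
This is clear at $t_0$. For $t>t_0$, take a piece with $f(W_t|\hat M_t)=\Phi_t$. Let $s$ be the last time in $[t_0,t)$ at which $f$ was inactive, or $s=t_0$ if there is none.

At most $1+(t-s)/\sqrt s$ rounds in $(s,t)$ are forced. So (6) applies to all but at most $2+(t-s)/\sqrt s$ of the rounds $s,\dots,t-1$. Summing with $M'=\hat M_t$ gives
$$\Phi_t\ge f(W_s|\hat M_t)+(F^\star-4\epsilon)(t-s)-2F^\star .$$
By Lemmas 1(b) and 3, replacing $\hat M_t$ by $\hat M_s$ costs at most $G(E_t-E_s)+sr_s/2$. Since $2F^\star\le sr_s/2$,
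$$\Phi_t\ge\big[f(W_s|\hat M_s)-sr_s\big]+(F^\star-4\epsilon)(t-s)-G(E_t-E_s).$$
If $f$ was inactive at $s$, the bracket is at least $\Phi_s$, and (7) at $s$ gives (7) at $t$. Otherwise $s=t_0$ and the bracket is at least $-t_0$, which gives (7) directly.

Divide (7) by $t$, and use $GE_t\le\epsilon t$ and Lemma 1(b). This gives $F(\omega_t|M)\ge F^\star-7\epsilon$ for all $t\ge(F^\star+1)t_0/\epsilon$, which is a light time. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 2

If $F^\star=\infty$, there are no pieces on $U$. The algorithm then stops once $\hat M_t\in U$, and Lemma 3 finishes the proof.

Otherwise fix $0<\epsilon<F^\star/3$. By Theorem 1 and Lemma 3, there is a light time $t_1$ such that, for $t\ge t_1$,
$$F(\omega_t|M)\ge F^\star-\epsilon,\qquad\hat M_t\in U,\qquad G\|\hat M_t-M\|\le\epsilon,\qquad g(t)\le\epsilon t .$$
The function $F$ is a minimum of linear forms with coefficients in $[0,G]$. It is therefore non-negative, homogeneous and superadditive. So $F(V_t|M)\ge(F^\star-\epsilon)(t-t_1)$ for either choice of $V_t$.

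Lemma 2 gives $\sum_k(V_{k,t}-N_{k,t})^+=\sum_k(N_{k,t}-V_{k,t})^+\le K$. With Lemma 1(b), we get
$$F(N_t|\hat M_t)\ge(F^\star-2\epsilon)t-F^\star t_1-GK\qquad(t\ge t_1).$$
Comparing with (3) yields
$$\tau_\delta\le1+\frac{b(\delta)+F^\star t_1+GK}{F^\star-3\epsilon}.$$
The time $t_1$ does not depend on $\delta$, and $\epsilon$ is arbitrary. ∎

## D Correctness Results

We use the following consequence of Lemma 1 of Kaufmann et al. (2016). If an algorithm is $(1-\delta)$-correct with $\delta<1/2$ and $\mathbb E_M[\tau_\delta]<\infty$, then every $\lambda\in\mathcal M$ with $\mathcal P(\lambda)\ne\mathcal P(M)$ satisfies
$$\sum_k\mathbb E_M[N_{k,\tau_\delta}]\,D_{\rm KL}(P_{\mu_k}\|P_{\lambda_k})\ge\ln\frac1{2.4\delta}.\tag{8}$$

### D.1 Proof of Proposition 1

Let $\mu_1=(1.1,1)$, $\mu_2=(1,1.1)$ and $\mu_3=(0,0)$. The pairs in (1) are $(1,3)$ and $(2,3)$, and $z^\top\mu_1,z^\top\mu_2\ge1$ on $Z$. The uniform allocation in (2) gives $F^\star\ge1/12$. By Theorem 2, $\mathbb E[\tau_\delta]\le(12+o(1))\ln(1/\delta)$.

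Moving $\mu_1$ to $(0.9,1)$ changes the Pareto set from $\{1,2\}$ to $\{2\}$, at divergence $1/50$. By (8), correctness would require $\mathbb E[\tau_\delta]\ge50\ln\frac1{2.4\delta}$. For small $\delta$ the two bounds contradict each other. ∎

### D.2 Proof of Theorem 3

**Upper bound.** If $\mathcal T^{\rm full}<\infty$, then $M$ is not a limit of alternatives, so $\mathcal P$ is constant near $M$. All pieces are linear, so Lemma 1 holds. Appendices B and C apply unchanged.

**Correctness.** We use the method of mixtures (Robbins, 1970). Choose $\rho>0$ so that the closed Euclidean $\rho$-neighbourhood $Q$ of $\theta(B)^K$ consists of interior natural parameters. Let $\mathcal L_t(\vartheta)$ be the log-likelihood ratio of $\vartheta\in Q$ against the true parameter. The average $\Gamma_t$ of $e^{\mathcal L_t(\vartheta)}$ over $Q$ is a non-negative martingale with mean one.

Suppose $\hat M_t\in\mathcal M$, and let $\hat\vartheta$ be its natural parameter. Then
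$$\mathcal L_t(\hat\vartheta)=\sum_kN_{k,t}D_{\rm KL}(P_{\hat\mu_{k,t}}\|P_{\mu_k}).$$
The gradient of $\mathcal L_t$ has blocks $N_{k,t}(\hat\mu_{k,t}-\nabla\psi(\vartheta_k))$, so it is uniformly $O(t)$ on $Q$. Integrating over the ball of radius $\rho/t$ around $\hat\vartheta$ gives
$$\ln\Gamma_t\ge\mathcal L_t(\hat\vartheta)-LK\ln t-c_0,$$
with $c_0$ depending only on the family and $\mathcal M$.

If the algorithm stops at time $t$ with a wrong answer, then $M$ is one of its alternatives. Hence $\mathcal L_t(\hat\vartheta)\ge c(t,\delta)$ and $\Gamma_t\ge1/\delta$. By Ville's inequality, this has probability at most $\delta$.

**Lower bound.** Minimising (8) over $\lambda$ gives $\mathbb E[\tau_\delta]\ge\mathcal T^{\rm full}\ln\frac1{2.4\delta}$ for every correct algorithm. ∎

### D.3 Boundary Instances

Theorem 2 does not extend to all of $\mathcal M$. Take unit Gaussians with $L=1$, $B=[-1,1]$, $M=(1,0,0)$ and $V_t=W_t$. Use DSB's threshold, and even allow the stopping rule to be tested at all times through (2). The unique optimal allocation has $\omega_1=\sqrt2-1>0.4$.

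Put $n=\ln(1/\delta)$. Almost surely $F(N_t|\hat M_t)=F(N_t|M)+o(t)$, so $\liminf\tau_\delta/n\ge\mathcal T$.

By Donsker's theorem, with probability bounded away from zero, the sample mean of arm 1 exceeds $1$ for all counts between $\mathcal Tn/100$ and $2\mathcal Tn$. The corresponding rounds are all forced. On this event, for large $n$,
$$N_{1,t}\le t/3+\mathcal Tn/100+O(1)\le0.4\,t\qquad(\mathcal Tn/2\le t\le2\mathcal Tn).$$
Since $\max_{\omega_1\le0.4}F(\omega|M)<F^\star$, there is $a>0$ such that $\tau_\delta\ge(\mathcal T+a)n$ with probability bounded away from zero. Therefore $\liminf\mathbb E[\tau_\delta]/n>\mathcal T$.

## E Auxiliary Results: Verification of (D)

**Scalar families.** For a one-parameter family with variance function $v_z(u)$, positive and continuous in $(z,u)$,
$$D_z(\mu,\lambda)=\int_{z^\top\mu}^{z^\top\lambda}\frac{u-z^\top\mu}{v_z(u)}\,du ,$$
and (D) follows directly. This is the reading in DSB's Appendix E.1. Gaussians have $v_z=z^\top\Sigma z$.

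**Unprojected laws.** $D_{\rm KL}(P_\mu\|P_\lambda)$ is a smooth function of $(\theta(\mu),\theta(\lambda))$, and it vanishes exactly when $\mu=\lambda$.

**Projected laws.** Let $D_z$ be the divergence between the laws of $z^\top R$ under $R\sim P_\mu$ and $R\sim P_\lambda$. The conditions on its zeros are clear.

Write $\ell=dP_\mu/dP_\lambda$ and $\ell_z=\mathbb E_\lambda[\ell\mid z^\top R]$. Since $\theta(B)$ is compact and interior, $\mathbb E_\lambda\ell^{1+a}$ is uniformly bounded for some $a>0$. Jensen's inequality gives the same bound for $\mathbb E_\mu\ell_z^a=\mathbb E_\lambda\ell_z^{1+a}$. Also $\mathbb E_\mu\ell_z^{-1}=1$. So $\ln\ell_z$ is uniformly bounded in $L^2(P_\mu)$.

For $\mu'$ near $\mu$, the inequalities of Gibbs and Cauchy–Schwarz give
$$D_z(\mu,\lambda)-D_z(\mu',\lambda)\le(\mathbb E_\mu-\mathbb E_{\mu'})\ln\ell_z=O\big(\chi^2(P_{\mu'}\|P_\mu)^{1/2}\big)=O(\|\mu-\mu'\|).$$
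The last step uses $1+\chi^2=\exp\{\psi(2\theta'-\theta)-2\psi(\theta')+\psi(\theta)\}$, where $\theta=\theta(\mu)$ and $\theta'=\theta(\mu')$. Since $B$ is convex, the uniform Lipschitz property follows.

Finally, the density of $z^\top R$ is $L^1$-continuous in $(z,\mu)$, by Scheffé's lemma and the continuity of rotations on $L^1$. So $\mathbb E_\mu\ln\ell_z$ is continuous in $(z,\mu,\lambda)$ once the logarithm is truncated to $[-A,A]$. The $L^2$ bound makes the truncation error uniformly $O(1/A)$, which proves that $D$ is continuous. ∎
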